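# Exact Convergence Rates of the Infeasible HKM Predictor-Corrector Algorithm on Semi-definite Feasibility Problems without Interior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sim showed that the infeasible predictor-corrector algorithm with the HKM direction converges superlinearly on a strictly complementary linear semi-definite feasibility problem, provided that the starting point satisfies a linear condition. We observe that this condition forces the problem to be strictly feasible, and we study what happens without strict feasibility.

Suppose that the linear equations fix the kernel of the solution, and that the outer neighborhood radius $\beta$ is at most $1/5$. We prove that every run then terminates or converges superlinearly, reaching accuracy $\epsilon$ in $O(\sqrt{\ln(1/\epsilon)})$ iterations. This bound is tight. On an explicit problem of each size $n\ge2$, for every permitted $\beta$ and almost every starting point, the algorithm with the longest predictor step needs
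$$\sqrt{\ln(1/\epsilon)/\ln(4/\beta^2-1)}+O(1)$$
iterations. Its convergence is superlinear, but of order one. On the same problem, no starting point and no permitted steps give an infinite run of order above $(3+\sqrt{17})/4$, and the shortest permitted step attains this order.

For a second class of strictly complementary feasibility problems and small $\beta$, the longest step gives only linear convergence from an open set of starting points. Linear convergence also occurs on the homogeneous feasibility model from a strictly dual feasible start.

**Keywords:** Linear semi-definite feasibility problem; Interior point method; HKM direction; Order of convergence; Lower bound.

**AMS Subject Classification:** 90C51; 90C22

## 1 Introduction.

The predictor-corrector method of Mizuno, Todd and Ye [6] reduces the duality gap of a linear program quadratically [15]. For semi-definite programs (SDPs) and monotone semi-definite linear complementarity problems (SDLCPs), the local behavior depends on the search direction. Fast convergence is known for the AHO direction under strict complementarity [3, 4]. A recent higher-order AHO method replaces strict complementarity by a regularity condition on the predictor [7].

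The HKM direction is harder to analyze. Kojima, Shida and Shindoh [2] illustrate the obstacle on an SDP, and further evidence appears in [14]. One remedy is to shrink the neighborhood of the central path as the iteration proceeds [2] (see also [5]). For the unmodified algorithm of [8], Potra and Sheng [9] prove superlinear convergence when $X_kY_k/\sqrt{\tau_k}\to0$, where $\tau_k$ is the path parameter.

Sim [11] derives another sufficient condition from off-central paths. He applies it to linear semi-definite feasibility problems (LSDFPs), for starting points that satisfy a linear condition, with the aim of covering feasible sets that have no interior. The NT direction is treated in [12]. In [13], the condition on the starting point is replaced by strict dual feasibility, with the algorithm applied to the homogeneous model.

In this paper, we determine how far the HKM results can be taken. Section 2 describes the algorithm. In Section 3, we show that the sufficient condition of [11] is equivalent to that of [9], and that the starting points of [11] exist only for strictly feasible problems.

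Section 4 contains our main results. For problems with a fixed kernel and $\beta\le1/5$, we prove superlinear convergence from every starting point. We then solve an example whose iteration count, with the longest step, is $\Theta(\sqrt{\ln(1/\epsilon)})$ from almost every starting point. These runs satisfy both sufficient conditions, so neither condition implies an order above one. Upper bounds of the form $\rho^{k^2}$ on the error are known for greedy quasi-Newton methods [10]. We know of no earlier result establishing such an exact rate for an interior point method.

In Section 5, we prove linear convergence on a second class of LSDFPs, for small $\beta$, the longest step and an open set of starting points. It follows that the starting rule of [13] does not guarantee superlinear convergence.

Numbered statements of [11] are cited from the preprint of December 6, 2009.

### 1.1 Notation.

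We write $S^n$ for the symmetric $n\times n$ matrices, $S^n_{++}$ for the positive definite ones, $X\bullet Y=\mathrm{Tr}(X^TY)$, and $\mathrm{sym}(Z)=(Z+Z^T)/2$. The norm $\|\cdot\|$ of a matrix is the Frobenius norm. Matrices are partitioned into blocks of sizes $p$ and $n-p$, and
$$\Pi_1=\mathrm{Diag}(I_p,0),\qquad \Pi_2=\mathrm{Diag}(0,I_{n-p}),\qquad D_\tau=\Pi_1+\sqrt\tau\,\Pi_2 .$$
For nonnegative scalars, $f=\Theta(g)$ means $f=O(g)$ and $g=O(f)$. Unless stated otherwise, implied constants may depend on the problem, the parameters and the run, but not on the iteration number.

## 2 The Problems and the Algorithm.

An SDLCP asks for $X,Y\succeq0$ with $XY=0$ and
$$\mathcal A(X)+\mathcal B(Y)=q. \tag{1}$$
Let $\mathcal Z$ be the solution space of the homogeneous version of (1).

**Assumption 2.1** *The space $\mathcal Z$ has dimension $n(n+1)/2$, and $Z\bullet Z'\ge0$ for all $(Z,Z')\in\mathcal Z$. There is a solution $(X^*,Y^*)$ with $X^*+Y^*\succ0$.*

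An LSDFP asks for $X\succeq0$ with $A_i\bullet X=b_i$, $i=1,\dots,m$, where the $A_i$ are linearly independent. It is treated as an SDP with zero cost matrix. With $\mathcal L=\{Z: A_i\bullet Z=0\text{ for all } i\}$, equation (1) becomes
$$X\in X^*+\mathcal L,\qquad Y\in\mathcal L^\perp .$$

The neighborhood of the central path is
$$\mathcal N(\beta,\tau)=\{(X,Y)\in S^n_{++}\times S^n_{++}:\ \|Y^{1/2}XY^{1/2}-\tau I\|\le\beta\tau\}.$$
The HKM equation at $(X,Y)$ with target $t$ is
$$U+\mathrm{sym}(XVY^{-1})=tY^{-1}-X. \tag{2}$$

**Algorithm 2.1** ([8]; [11, Algorithm 4.1]) *Fix $\beta_1$ and $\beta$ with $\beta^2/(2(1-\beta)^2)\le\beta_1<\beta<1/2$. A starting point is a pair $(X_0,Y_0)\in\mathcal N(\beta_1,\tau_0)$ with $\tau_0=X_0\bullet Y_0/n$. For $k=0,1,\dots$:*

(a1) *Solve (2) at $(X_k,Y_k)$ with $t=0$, requiring $(X_k+U_k,Y_k+V_k)$ to satisfy (1). Put $\delta_k=\|Y_k^{1/2}U_kV_kY_k^{-1/2}\|/\tau_k$.*

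(a2) *Choose $\alpha_k\in[\alpha_k^{\min},\alpha_k^{\max}]$. Here $\alpha_k^{\min}$ is the positive root of $\delta_k\alpha^2=(\beta-\beta_1)(1-\alpha)$, and $\alpha_k^{\max}$ is the supremum of those $\tilde\alpha<1$ for which $(X_k+\alpha U_k,Y_k+\alpha V_k)\in\mathcal N(\beta,(1-\alpha)\tau_k)$ on $[0,\tilde\alpha]$.*

(a3) *Put $\theta_k=1-\alpha_k$, $\tau_{k+1}=\theta_k\tau_k$ and $(\bar X_k,\bar Y_k)=(X_k,Y_k)+\alpha_k(U_k,V_k)$. If $\theta_k=0$, terminate with this exact solution.*

(a4) *Solve (2) at $(\bar X_k,\bar Y_k)$ with $t=\tau_{k+1}$ for $(U',V')\in\mathcal Z$. Put $(X_{k+1},Y_{k+1})=(\bar X_k+U',\bar Y_k+V')$.*

We call $\alpha_k^{\min}$ the *shortest step* and $\alpha_k^{\max}$ the *longest step*. By [8, Theorem 2.6] (see [11, Theorem 4.1]), the algorithm is well defined, $(X_k,Y_k)\in\mathcal N(\beta_1,\tau_k)$, and the residual of (1) is $\tau_k/\tau_0$ times its initial value.

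Let $k(\epsilon)$ be the number of iterations needed to make both the gap and the residual norm at most $\epsilon$. The larger of these two quantities is $\Theta(\tau_k)$. Superlinear convergence means $\theta_k\to0$. By (a2),
$$\theta_k\le1-\alpha_k^{\min}=(\alpha_k^{\min})^2\,\delta_k/(\beta-\beta_1). \tag{3}$$

For invertible $G$ and $c>0$, the algorithm is invariant under
$$(X,Y,\tau)\mapsto(GXG^T,\ cG^{-T}YG^{-1},\ c\tau),$$
if (1) is transformed accordingly. We may therefore assume that $X^*=\Pi_1$ and $Y^*=\Pi_2$. The *scaled form* of $(X,Y,\tau)$ is
$$\tilde X=D_\tau^{-1}XD_\tau^{-1},\qquad \tilde Y=D_\tau YD_\tau/\tau .$$
Directions are scaled in the same way. This scaling fixes $(\Pi_1,\Pi_2)$. The following estimates are standard [2, 9, 11].

**Proposition 2.1** *On an infinite run, $\tilde X_k^{\pm1}$, $\tilde Y_k^{\pm1}$, $\tilde U_k$ and $\tilde V_k$ are bounded, and $\sup_k\theta_k<1$.*

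**Proof:** Put $\psi=\tau_k/\tau_0$, $X^\psi=\psi X_0+(1-\psi)\Pi_1$ and $Y^\psi=\psi Y_0+(1-\psi)\Pi_2$. Then
$$(X_k-X^\psi,\ Y_k-Y^\psi)\in\mathcal Z. \tag{4}$$
By monotonicity,
$$X_k\bullet Y^\psi+X^\psi\bullet Y_k\le X_k\bullet Y_k+X^\psi\bullet Y^\psi=O(\tau_k).$$
For some $c>0$ we have $X^\psi\succeq cD_{\tau_k}^2$ and $Y^\psi\succeq c\tau_kD_{\tau_k}^{-2}$. Hence $\tilde X_k$ and $\tilde Y_k$ have bounded traces. Their inverses are bounded because the eigenvalues of $\tilde X_k\tilde Y_k$ exceed $1/2$.

Let $Z=\tilde Y_k+\tilde V_k$. By (2), $\tilde U_k=-\mathrm{sym}(\tilde X_kZ\tilde Y_k^{-1})$. Monotonicity also gives
$$(\tilde X_k+\tilde U_k-\Pi_1)\bullet(\tilde Y_k+\tilde V_k-\Pi_2)\ge0. \tag{5}$$
Together these imply $\|Z\|^2=O(1+\|Z\|)$. Thus the scaled directions and $\delta_k$ are bounded, and $\alpha_k^{\min}$ is bounded away from zero. **QED**

## 3 An Examination of the Known Sufficient Conditions.

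The off-central path condition (44) of [11] is equivalent to $\delta_k\to0$, by Proposition 4.3 and the proof of Theorem 4.3 there. It covers exactly the same runs as the condition of [9].

**Proposition 3.1** *Under Assumption 2.1, an infinite run has $\delta_k\to0$ if and only if $X_kY_k/\sqrt{\tau_k}\to0$.*

**Proof:** The "if" part is [11, Proposition 4.5]. Suppose that $\delta_k\to0$, and let $(X,Y,U,V)$ be an accumulation point of $(\tilde X_k,\tilde Y_k,\tilde U_k,\tilde V_k)$. Put
$$\hat X=Y^{1/2}XY^{1/2},\qquad \hat U=Y^{1/2}UY^{1/2},\qquad \hat V=Y^{-1/2}VY^{-1/2}.$$
Since $\hat U\hat V=0$, some orthonormal basis makes both matrices diagonal, with entries $u_i$ and $v_i$. In this basis, (2) reads
$$u_i=-\hat X_{ii}(1+v_i),\qquad \hat X_{ij}(2+v_i+v_j)=0\quad(i\ne j).$$
As $u_iv_i=0$, each $v_i$ is $0$ or $-1$. List the indices with $v_i=-1$ first. Then
$$\hat X=\mathrm{Diag}(\hat X_a,\hat X_b),\qquad \hat X+\hat U=\mathrm{Diag}(\hat X_a,0),\qquad I+\hat V=\mathrm{Diag}(0,I).$$
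So $X+U$ and $Y+V$ are positive semi-definite, their product is zero, and their ranks add up to $n$. Moreover, the range of $X+U$ is invariant under $XY$.

The limit of (5) now gives $(X+U)\bullet\Pi_2=\Pi_1\bullet(Y+V)=0$. Counting ranks, $X+U$ has the same range as $\Pi_1$. Therefore $(XY)_{21}=0$, that is,
$$Y_{12}=-Y_{11}X_{12}X_{22}^{-1}. \tag{6}$$

We finish as in [11, Proposition 4.4]. Divide (4) by $\sqrt{\tau_k}$. The image of $\mathcal Z$ under $(Z,Z')\mapsto(Z_{12},Z_{22},Z'_{11},Z'_{12})$ is a subspace, hence closed, so it contains the limit $(X_{12},0,0,Y_{12})$. Monotonicity gives $X_{12}\bullet Y_{12}\ge0$. With (6), this forces $X_{12}=Y_{12}=0$.

Hence $(\tilde X_k\tilde Y_k)_{12}\to0$. The claim follows from $X_kY_k=\tau_kD_{\tau_k}\tilde X_k\tilde Y_kD_{\tau_k}^{-1}$. **QED**

The block elimination in [11] produces a basis of the matrices in $\mathcal L^\perp$ of the form $\mathrm{Diag}(0,Z)$. The starting condition (51) of [11, Theorem 5.1] asks that $X_0$ be orthogonal to this basis.

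**Proposition 3.2** *If some $X_0\succ0$ satisfies this condition, then $X^*\succ0$.*

**Proof:** The matrix $Y^*$ lies in $\mathcal L^\perp$ and has the stated form. Thus $X_0\bullet Y^*=0$, which gives $Y^*=0$. **QED**

So that theorem does not apply to any LSDFP without interior. We turn to such problems next.

## 4 Exact Rates for Problems with a Fixed Kernel.

**Definition 4.1** *An LSDFP has a **fixed kernel** if it has a feasible $X^*$ with $\ker X^*\subseteq\ker Z$ for all $Z\in\mathcal L$.*

An example is a system that imposes $Xv=0$ and has a solution that is positive definite on $v^\perp$. When $X^*=\Pi_1$, the definition says that $\mathcal L$ is supported on the $(1,1)$ block. Then $\Pi_2\in\mathcal L^\perp$, so Assumption 2.1 holds.

A congruence by $\begin{pmatrix}I&*\\0&I\end{pmatrix}$ makes $X_0$ block diagonal, and it fixes $X^*$, $Y^*$ and $\mathcal L$. All $X_k$ and $\bar X_k$ are then block diagonal. A further block diagonal congruence and a scaling bring any iterate or predicted point to the *normal form* $(X,Y,\tau)=(I,Y,1)$. The transformed $\mathcal L$ is still supported on the $(1,1)$ block. The normal form is unique up to a block diagonal orthogonal congruence, which affects none of the scalars used below.

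Let $\mathcal K$ be the inverse of the operator $Z\mapsto\mathrm{sym}(ZY^{-1})$. In normal form, (2) becomes
$$Y+V=tI-\mathcal KU, \tag{7}$$
with $t=0$ for the predictor and $t=1$ for the corrector.

**Proposition 4.1** *Let $\eta=\|Y-I\|<1/2$ and $W=Y_{12}$. Then $\mathcal K$ is self-adjoint, its spectrum lies in $[1-\eta,1+\eta]$, and $\mathcal KI=Y$. The matrix $\Delta=\mathrm{sym}(Y\Pi_1)-\mathcal K\Pi_1$ satisfies*
$$\|\Delta\|\le\frac{\eta^2}{2},\qquad \|\Delta_{12}\|\le\frac{\|\Delta\|}{\sqrt2}\le0.19\|W\|,\qquad \frac{\|W\|^2}{2.71}\le\Pi_1\bullet\Delta\le\frac{\|W\|^2}{1.29}.$$

**Proof:** Work in an eigenbasis of $Y$, with eigenvalues $y_i$. The operator $\mathcal K$ multiplies entry $(i,j)$ by the harmonic mean $2y_iy_j/(y_i+y_j)$, which proves the statements about $\mathcal K$. Let $\Omega=Y\Pi_1-\Pi_1Y$, so that $\|\Omega\|=\sqrt2\|W\|\le\eta$. In the eigenbasis, $\Omega$ has zero diagonal, and
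$$\Delta_{ij}=\frac{y_i-y_j}{2(y_i+y_j)}\,\Omega_{ij},\qquad \Pi_1\bullet\Delta=\sum_{i\ne j}\frac{\Omega_{ij}^2}{2(y_i+y_j)}. \tag{8}$$
For $i\ne j$, put $d=|y_i-y_j|$ and $e=y_i+y_j$. Then $d/e\le\eta$ and $d^2+(e-2)^2<1/2$. The last inequality gives $1.29<e<2.71$. It also gives $d/e\le1/\sqrt7<0.38$, because $e^2-7d^2\ge8(e-7/4)^2$. Substituting these bounds in (8) completes the proof. **QED**

**Theorem 4.1** *Let the LSDFP have a fixed kernel, and let $\beta\le1/5$. For every starting point and every choice of steps, Algorithm 2.1 either terminates or has $\theta_k=O((3/4)^k)$. In particular, $k(\epsilon)=O(\sqrt{\ln(1/\epsilon)})$.*

**Proof:** Consider an infinite run. Put the $k$th iterate in normal form, let $\eta=\eta_k=\|Y-I\|$, and let $P$ be the orthogonal projector onto the transformed $\mathcal L$.

Before the transformation, $U_k\in\psi(\Pi_1-X_0)+\mathcal L$ and $(X_k)_{22}=\psi(X_0)_{22}$. Also, $(X_k)_{11}^{-1}$ is bounded by Proposition 2.1. Hence, in normal form,
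$$U=-\Pi_2+R+M,\qquad PM=M,\qquad R=O(\tau_k),$$
with $R$ supported on the $(1,1)$ block. Dual feasibility of $Y+V$ and (7) give $P\mathcal KU=0$. Now $\mathcal K\Pi_2=\mathrm{sym}(Y\Pi_2)+\Delta$, and the first term has zero $(1,1)$ block. Therefore $P\mathcal KM=P\Delta+O(\tau_k)$, and
$$\|U_{11}\|\le\frac{\eta^2}{2(1-\eta)}+O(\tau_k).$$
It follows that $U=-\Pi_2+O(\eta+\tau_k)$ and $V=-\Pi_1+O(\eta+\tau_k)$. By (3),
$$\theta_k=O(\eta_k+\tau_k). \tag{9}$$

The predicted primal matrix is $\bar X=\mathrm{Diag}(Z,\theta I)$, with $Z=I+\alpha U_{11}$. The normal form of the predicted point is
$$\bar Y=\bar X^{1/2}Y\bar X^{1/2}+(\alpha/\theta)\,\bar X^{1/2}(Y+V)\bar X^{1/2}.$$
Let $\bar P$ and $\bar{\mathcal K}$ be the operators belonging to this point, and put $g=\bar P(\bar Y-I)$. The projector $\bar P$ annihilates the second term of $\bar Y$, and it depends only on the $(1,1)$ block of its argument. Thus
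$$\|g\|\le\|Z^{1/2}Y_{11}Z^{1/2}-I\|\le\eta+(1+\eta)\|U_{11}\|\le1.15\,\eta+O(\tau_k).$$
We also have $\|g\|\le\beta\le1/5$.

By (7), the corrector satisfies $\bar PU'=U'$ and $\bar P\bar{\mathcal K}U'=-g$. Hence $\|U'\|\le\frac54\|g\|\le\frac14$. The new iterate is $(I+U',\,I-\bar{\mathcal K}U')$, and so
$$\eta_{k+1}=\big\|(I+U')^{1/2}(U'-\bar{\mathcal K}U')(I+U')^{1/2}-U'^2\big\|\le\Big(\frac54\cdot\frac15+\frac14\Big)\|U'\|\le\frac34\eta_k+O(\tau_k).$$
Since $\tau_k\to0$, we get $\eta_k\to0$. By (9), $\theta_k\to0$, so $\tau_k=O(2^{-k})$. The recursion now yields $\eta_k=O((3/4)^k)$. Then (9) gives the bound on $\theta_k$, and $\ln(1/\tau_k)\ge\frac12k^2\ln(4/3)-O(k)$. **QED**

For a strictly feasible problem, $\Pi_2=\Delta=0$. The same proof then gives $U=O(\tau_k)$, and hence quadratic convergence. Without an interior, however, the iteration bound of Theorem 4.1 cannot be improved.

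**Example 4.1** *For $n\ge2$, find $X\succeq0$ whose entries all vanish, except possibly the $(1,1)$ entry.*

Here $p=1$ and $\mathcal L=\mathrm{span}(\Pi_1)$. The only dual equation is $Y_{11}=0$.

**Theorem 4.2** *Apply Algorithm 2.1 to Example 4.1, with any permitted $\beta_1$ and $\beta$. Put*
$$\rho=\frac{\beta^2}{4-\beta^2},\qquad\lambda=\frac{3+\sqrt{17}}4\approx1.78 .$$

(a) *Every run either terminates within two iterations or is infinite. With the longest step, the starting points that lead to termination have Lebesgue measure zero.*

(b) *Every infinite run with the longest step has $\delta_k=\Theta(\rho^k)$ and $\theta_k=\Theta(\rho^{2k})$. Consequently,*
$$\tau_k=\rho^{\,k^2+O(k)},\qquad k(\epsilon)=\sqrt{\frac{\ln(1/\epsilon)}{\ln(1/\rho)}}+O(1).$$

(c) *Every infinite run, with any steps, has $\ln(1/\tau_k)=O(\lambda^k)$. Every infinite run with the shortest step has $\ln\tau_{k+1}/\ln\tau_k\to\lambda$.*

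**Proof:** For a point in normal form, define
$$a=Y_{11},\quad w=Y_{12},\quad G=\mathcal K\Pi_1,\quad \nu=G_{11},\quad \gamma=\Delta_{11}=a-\nu,\quad h=\gamma/\nu .$$
Then $a=(1+h)\nu$ and $\|w\|^2<1/8$. Proposition 4.1 gives
$$\nu>\tfrac12,\qquad \frac{\|w\|^2}{2.71}\le\gamma\le\frac{\|w\|^2}{1.29},\qquad h<0.2,\qquad 0.31\|w\|\le\|G_{12}\|\le0.69\|w\|, \tag{10}$$
and $G_{22}=-\Delta_{22}=O(\|w\|)$. A bar marks the same quantities at the predicted point. We first compute one iteration.

*The predictor.* We have $U\in-I+\mathrm{span}(\Pi_1)$ and $(Y+V)_{11}=0$. By (7),
$$U=h\Pi_1-\Pi_2,\qquad V=-(1+h)G .$$
So $UV=(1+h)(\Pi_2G-h\Pi_1G)$, and (10) gives
$$\delta_k=\Theta(\|w_k\|). \tag{11}$$
If $w=0$, the run terminates. Suppose that $w\ne0$. For all $\alpha\in[0,1]$,
$$0.17\|w\|\le\|w+\alpha V_{12}\|\le1.83\|w\| .$$
In particular, $Y+V$ has a zero diagonal entry in a nonzero row. It is not positive semi-definite, so $\alpha^{\max}<1$. The normal form of the predicted point has
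$$\bar a=(1+\alpha h)a,\qquad \bar w=\sqrt{(1+\alpha h)/\theta}\,(w+\alpha V_{12}),\qquad \bar Y_{22}=Y_{22}+\alpha V_{22}.$$
Therefore
$$\|\bar w_k\|=\Theta(\|w_k\|/\sqrt{\theta_k}),\qquad \bar a_k-1=O(\eta_k),\qquad (\bar Y_k)_{22}-I=O(\eta_k). \tag{12}$$

*The corrector.* Put $s_k=\bar a_k-1$. We have $U'=u\Pi_1$, and the new dual matrix is $I-u\bar G$. Its $(1,1)$ entry must remain $\bar a_k$, so $u=-s_k/\bar\nu_k$ and $|u|<1$. The next normal form is $(I+u\Pi_1)^{1/2}(I-u\bar G)(I+u\Pi_1)^{1/2}$. Hence
$$a_{k+1}=(1+u)\bar a_k=1-\bar h_ks_k,\qquad w_{k+1}=-u\sqrt{1+u}\;\bar G_{12}.$$
Since $1+u=a_{k+1}/\bar a_k>1/3$, we obtain
$$\|w_{k+1}\|=\Theta(|s_k|\,\|\bar w_k\|),\qquad \eta_{k+1}=O(|s_k|). \tag{13}$$

*The recursion for $s_k$.* If $w_{k+1}\neq0$, the next predictor gives
$$s_{k+1}=-\bar h_ks_k+\alpha_{k+1}(1+h_{k+1})\gamma_{k+1}.$$
By (10), the last term is nonnegative and at most
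$$1.2\cdot\frac{0.69^2\cdot2.71}{1.29}\,u^2(1+u)\bar\gamma_k\le1.21\,u^2(1+u)\bar\gamma_k .$$
As $u\bar\gamma_k=-\bar h_ks_k$, there is $\chi_k\in[0,1.21]$ with
$$s_{k+1}=-\bar h_ks_k\,\big(1+\chi_ku(1+u)\big). \tag{14}$$
Because $-1/4\le u(1+u)\le2$, the last factor lies in $[0.69,3.42]$. Thus, for every choice of steps,
$$|s_{k+1}|=\Theta(|s_k|\,\|\bar w_k\|^2),\qquad |s_{k+1}|\le0.7|s_k| . \tag{15}$$

*Part (a).* If $w_0=0$, the run terminates in the first iteration. If $w_0\ne0$ and $s_0=0$, then $w_1=0$ and it terminates in the second. Otherwise, (12), (13) and (15) show inductively that $w_k$ and $s_k$ never vanish, so the run is infinite.

Using symmetric square roots, the initial normal form and the quantities $a,w,h,U,V$ are real analytic functions of $(X_0,Y_0)$ on the connected set $S^n_{++}\times S^n_{++}$. The function $w_0$ is not identically zero, so its zero set is null.

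Suppose that $w_0\ne0$ and that the longest step gives $s_0=0$. Then $\alpha_0=(1-a)/(ah)$. This number is a root of
$$\varphi(\alpha)=\mathrm{Tr}\big[\big((I+\alpha U)(Y+\alpha V)-(1-\alpha)I\big)^2\big]-\beta^2(1-\alpha)^2,$$
a polynomial of degree at most four. Hence the starting point is a zero of the analytic function $(ah)^4\varphi((1-a)/(ah))$. At a starting point with $a=1$ and $w\ne0$, this function equals $h^4(\eta_0^2-\beta^2)\ne0$. Its zero set is therefore null as well.

*Part (b).* By (13) and (15), $s_k$ and $\eta_k$ are $O(0.7^k)$. The longest step gives $\|\bar Y_k-I\|=\beta$. By (12), $\bar Y_k$ is within $O(0.7^k)$ of a matrix
$$\begin{pmatrix}1&v\\v^T&I\end{pmatrix},\qquad\|v\|^2=\beta^2/2 .$$
For this matrix, only the eigenvalues $1\pm\|v\|$ contribute to (8). So $\gamma=\beta^2/4$, $\nu=1-\gamma$ and $h=\rho$. As $h$ is a smooth function of $Y$, we get $\bar h_k=\rho+O(0.7^k)$.

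Now (14) gives $|s_{k+1}/s_k|=\rho(1+O(0.7^k))$. No ratio is zero, so $|s_k|=\Theta(\rho^k)$. Since $\|\bar w_k\|\to\beta/\sqrt2$, (13) gives $\|w_k\|=\Theta(\rho^k)$. The claims about $\delta_k$ and $\theta_k$ follow from (11) and (12). Multiplying the $\theta_k$ gives the formula for $\tau_k$, and hence that for $k(\epsilon)$.

*Part (c).* Put $x_k=-\ln\|w_k\|$, $y_k=-\ln|s_k|$ and $z_k=-\ln\theta_k$. By (12), (13) and (15),
$$x_{k+1}=x_k+y_k-\tfrac12z_k+O(1),\qquad y_{k+1}=2x_k+y_k-z_k+O(1).$$
By (3) and (11), $z_k\ge x_k-O(1)$, and $z_k=x_k+O(1)$ for the shortest step. By (12), $z_k\le2x_k+O(1)$. Therefore, componentwise,
$$\begin{pmatrix}x_{k+1}\\y_{k+1}\end{pmatrix}\le\begin{pmatrix}1/2&1\\1&1\end{pmatrix}\begin{pmatrix}x_k\\y_k\end{pmatrix}+O(1),$$
with equality for the shortest step. The matrix has positive entries and eigenvalues $\lambda$ and $(3-\sqrt{17})/4\in(-1,0)$. Hence $x_k$, $z_k$ and $\ln(1/\tau_k)$ are $O(\lambda^k)$.

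For the shortest step, the equality gives $(x_k,y_k)=c\lambda^k\xi+O(1)$, where $\xi$ is a positive eigenvector. Here $c>0$, because $y_k\to\infty$ by (15). Summing the $z_k$ gives $\ln(1/\tau_k)=c'\lambda^k+O(k)$ with $c'>0$. **QED**

**Corollary 4.1** *Neither the sufficient condition of [11] nor that of [9] implies $\ln(1/\tau_k)\ge cr^k$ eventually, for any $c>0$ and $r>1$. This remains so for strictly complementary LSDFPs with $n=2$.*

**Proof:** Combine Theorem 4.2(b) with Proposition 3.1. **QED**

**Remark 4.1** *The same rates occur with $b\ne0$. Border $X$ by a row and a column constrained to equal $(0,\dots,0,1)$, and start from $\mathrm{Diag}(X_0,1)$ and $\mathrm{Diag}(Y_0,\tau_0)$. The added pair stays equal to $(1,\tau_k)$, and the sequence $\tau_k$ is unchanged.*

## 5 Linear Convergence for a Class of Feasibility Problems.

When the kernel is not fixed by the linear equations, superlinear convergence itself can fail. Consider an LSDFP with $X^*=\Pi_1$, $Y^*=\Pi_2$ and $0<p<n$.

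**Assumption 5.1** (a) *If $Z\in\mathcal L$ and $Z_{22}=0$, then $Z_{12}=0$.*

(b) *Every nonzero positive semi-definite matrix $\mathrm{Diag}(0,Z)\in\mathcal L^\perp$ has rank greater than $p$.*

Part (a) follows from the tangent space injectivity used in low rank recovery [1]. Part (b) is a condition on the ranks of the nonzero dual solutions.

Put $\mathcal M_1=\{Z_{11}:Z\in\mathcal L,\ Z_{22}=0\}$ and $\mathcal M_2=\{Z_{22}:Z\in\mathcal L\}$. Let $P_2$ be the orthogonal projector onto $\mathcal M_2$. By (b),
$$\kappa=\min\{\|P_2(W^TW)\|^2:\ W\in\mathbb R^{p\times(n-p)},\ \|W\|=1\}\in(0,1].$$

Let $\mathcal L_\tau=D_\tau^{-1}\mathcal LD_\tau^{-1}$ and $\mathcal L_0=\{\mathrm{Diag}(M_1,M_2):M_i\in\mathcal M_i\}$. By (a), the elements of $\mathcal L$ with $Z_{22}=0$ are fixed by the scaling. For every $Z\in\mathcal L$, we have $\tau D_\tau^{-1}ZD_\tau^{-1}\to\mathrm{Diag}(0,Z_{22})$ as $\tau\to0$. Applying this to a basis shows that the projector onto $\mathcal L_\tau$ tends to the projector onto $\mathcal L_0$. Choose $\tau_*>0$ so that they differ by at most $\beta^8$ in operator norm for $\tau<\tau_*$.

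We write scaled points as $\tilde X=I+E$ and $\tilde Y=I+F$. Let $F^d$ and $F^o$ be the block diagonal and block off-diagonal parts of $F$, and let $W=F_{12}$.

**Theorem 5.1** *Under Assumption 5.1, there is $\beta_*>0$, depending only on $n$ and $\kappa$, such that the following holds for $\beta\le\beta_*$ and every permitted $\beta_1$. The conditions*
$$\tau_0<\tau_*,\qquad\|E_0\|<\beta^8,\qquad\|F_0^d\|<\beta^8,\qquad\beta^3/2<\|W_0\|<\beta^3 \tag{16}$$
*define a nonempty open set of starting points. From each of them, the run with the longest step is infinite, and*
$$\kappa^2\beta^4/64\le\tau_{k+1}/\tau_k\le\beta^4\qquad\text{for all }k.$$

**Proof:** In this proof, constants depend only on $n$ and $\kappa$, and $\beta$ is small. The set (16) is open, and it contains points with $E_0=F_0^d=0$. Its points lie in $\mathcal N(\beta_1,\tau_0)$, since their proximity $\|\tilde Y_0^{1/2}\tilde X_0\tilde Y_0^{1/2}-I\|$ is $O(\beta^3)$, while $\beta_1\ge\beta^2/2$.

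The scaled forms of $X^\psi$ and $Y^\psi$ in (4) are $I+\psi D_\psi^{-1}E_0D_\psi^{-1}$ and $I+D_\psi F_0D_\psi$. Block off-diagonal matrices lie in $\mathcal L_0^\perp$. So, at every iterate,
$$\mathrm{dist}(E,\mathcal L_\tau)=O(\beta^8),\qquad\mathrm{dist}(F,\mathcal L_\tau^\perp)=O(\beta^8). \tag{17}$$
We shall use the following consequence of orthogonality.

(∗) Let $\Gamma$ and $\Lambda$ be within $O(\beta^8)$ of $\mathcal L_\tau$ and $\mathcal L_\tau^\perp$, and let $\mathcal H=\mathrm{id}+O(\beta)$. Then $\|\Gamma\|+\|\Lambda\|=O(\|\Gamma+\mathcal H\Lambda\|+\beta^8)$. If $\Gamma$ and $\Lambda$ are $O(1)$, they are within $O(\beta^8)$ of the projections of $\Gamma+\Lambda$ onto $\mathcal L_0$ and $\mathcal L_0^\perp$.

We prove by induction that every iterate satisfies
$$\|E\|\le\beta^{7/2},\qquad\|F^d\|\le\beta^{7/2},\qquad\kappa\beta^3/4\le\|W\|\le\beta^3. \tag{18}$$
This holds for $k=0$. Assume it at the current iterate, and work in scaled form.

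*The predictor direction.* Put $\Gamma=X+U-\Pi_1\in\mathcal L_\tau$, $\Lambda=Y+V-\Pi_2\in\mathcal L_\tau^\perp$ and $\mathcal HZ=\mathrm{sym}(XZY^{-1})$. By (17), $E_{12}=O(\beta^8)$. Using $Y^{-1}=I-F+F^2+O(\beta^9)$, equation (2) becomes
$$\Gamma+\mathcal H\Lambda=X-\Pi_1-\mathcal H\Pi_2=\mathrm{Diag}(E_{11},\,F_{22}-W^TW)+\tfrac12F^o+O(\beta^{13/2}).$$
By (∗), $\Gamma$ and $\Lambda$ are $O(\beta^3)$, and then $\Lambda=\frac12F^o+O(\beta^{7/2})$. Hence $\mathcal H\Lambda=\Lambda-\frac12(F^o)^2+O(\beta^{13/2})$, and
$$\Gamma+\Lambda=\mathrm{Diag}\big(E_{11}+\tfrac12WW^T,\ F_{22}-\tfrac12W^TW\big)+\tfrac12F^o+O(\beta^{13/2}).$$
By (17), $E_{11}$ is within $O(\beta^8)$ of $\mathcal M_1$, and $F_{22}$ is within $O(\beta^8)$ of $\mathcal M_2^\perp$. Projection therefore gives
$$\begin{aligned}
&\Gamma_{11}=O(\beta^{7/2}),&&\Gamma_{12}=O(\beta^{13/2}),&&\Gamma_{22}=-\tfrac12P_2(W^TW)+O(\beta^{13/2}),\\
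&\Lambda_{11}=O(\beta^{6}),&&\Lambda_{12}=\tfrac12W+O(\beta^{13/2}),&&\Lambda_{22}=O(\beta^{7/2}).
\end{aligned}$$

*The step.* After a step $\alpha=1-\theta$, the point scaled with its new parameter has
$$\bar E=D_\theta^{-1}(\theta E+\alpha\Gamma)D_\theta^{-1},\qquad\bar F=D_\theta(F+\alpha\Lambda/\theta)D_\theta .$$
Put $\theta_-=\|W\|^2/(4\beta^2)\ge\kappa^2\beta^4/64$. Uniformly for $\theta\in[\theta_-,1]$, we get
$$\bar W=\frac{W}{2\sqrt\theta}+O(\beta^3)=O(\beta),\qquad\bar F^d=O(\beta^2),$$
$$\bar E_{11}=O(\beta^{7/2}),\qquad\bar E_{12}=O(\beta^{9/2}),\qquad\bar E_{22}=-2P_2(\bar W^T\bar W)+O(\beta^{5/2}). \tag{19}$$
The proximity of this point is $\sqrt2\|\bar W\|+O(\beta^2)$. At $\theta=\theta_-$ it equals $\sqrt2\beta+O(\beta^2)>\beta$. So the longest step has $\theta>\theta_-$, and its proximity is exactly $\beta$. It follows that
$$\|\bar W\|=\frac{\beta}{\sqrt2}+O(\beta^2),\qquad\theta=\frac{\|W\|^2}{2\beta^2}(1+O(\beta))\le\beta^4 . \tag{20}$$

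*The corrector.* Let $(X^+,Y^+)=(I+E^+,I+F^+)$ be the next scaled iterate, and let $\bar{\mathcal H}Z=\mathrm{sym}(\bar XZ\bar Y^{-1})$. Equation (2) can be written as $X^+-\bar X=-\bar{\mathcal H}(Y^+-\bar X^{-1})$. Since $\bar E=O(\beta^2)$, this gives
$$E^++\bar{\mathcal H}F^+=\bar E-\bar{\mathcal H}\bar E+O(\beta^4)=\mathrm{sym}(\bar E\bar F^o)+O(\beta^4).$$
By (17) and (∗), $E^+$ and $F^+$ are $O(\beta^3)$. Hence $E^++F^+=\mathrm{sym}(\bar E\bar F^o)+O(\beta^4)$. By (19), the diagonal blocks on the right are $O(\beta^4)$. Projection gives
$$E^+=O(\beta^4),\qquad(F^+)^d=O(\beta^4),\qquad W^+=-\bar WP_2(\bar W^T\bar W)+O(\beta^{7/2}).$$
Finally, $\bar W\bullet\bar WP_2(\bar W^T\bar W)=\|P_2(\bar W^T\bar W)\|^2\ge\kappa\|\bar W\|^4$, so that
$$\kappa\|\bar W\|^3\le\|\bar WP_2(\bar W^T\bar W)\|\le\|\bar W\|^3 .$$
By (20) and $1/4<2^{-3/2}<1$, the next iterate satisfies (18). **QED**

We apply the theorem to the setting of [13]. There, the algorithm is run on the homogeneous model
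$$A_i\bullet X=b_it,\qquad\sum_iy_iA_i+Y=0,\qquad v=b^Ty,\qquad X,Y\succeq0,\quad t,v\ge0 .$$
The problem is required to have $b\ne0$. The starting point is required to lie in the neighborhood and to have $Y_0\succ0$ dual feasible [13, Assumption 2.1 and Remark 4.2].

**Example 5.1** *Let $n=4$, and impose the entrywise equations*
$$x_{11}=1,\qquad x_{12}=x_{13}=x_{14}=0,\qquad x_{22}+x_{33}+x_{44}=0 .$$
*Start from $X_0=I$, $t_0=v_0=1$ and $Y_0=I+\frac34\beta^3(e_1e_2^T+e_2e_1^T)$, where the $e_i$ are the coordinate vectors.*

This problem is strictly complementary, and $Y_0$ is strictly dual feasible.

**Corollary 5.1** *For all sufficiently small $\beta$, Algorithm 4.1 of [13] with the longest step converges only linearly on Example 5.1.*

**Proof:** In the variables $\mathrm{Diag}(t,X)$ and $\mathrm{Diag}(v,Y)$, that algorithm is Algorithm 2.1 applied to the homogeneous LSDFP in $S^5$ with
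$$\mathcal L=\{\mathrm{Diag}(tI_2,Z):\ t\in\mathbb R,\ Z\in S^3,\ \mathrm{Tr}\,Z=0\};$$
see [13, Proposition 4.1]. Take $p=2$. Then $\Pi_1\in\mathcal L$, $\Pi_2\in\mathcal L^\perp$, and Assumption 5.1(a) is clear. The matrices in Assumption 5.1(b) are multiples of $\Pi_2$, and so have rank $3$.

Since $\mathcal L_\tau=\mathcal L_0$ for all $\tau$, any $\tau_*$ may be used. The starting point satisfies (16) with $\tau_0=1$, and Theorem 5.1 applies. **QED**

We close with a remark on the scope of the lower bounds.

**Remark 5.1** *Some exceptional starting points are unavoidable. On any strictly complementary problem, in coordinates with $X^*=\Pi_1$ and $Y^*=\Pi_2$, the starting point $(I,I)$ gives $U_0=-\Pi_2$ and $V_0=-\Pi_1$, and the algorithm terminates at once. Theorem 4.2 shows that, on Example 4.1 with the longest step, termination within two iterations is the only way to avoid order one. The slow starting points in this paper are not exactly centered. We have not determined the worst rate on general LSDFPs when $X_0Y_0=\tau_0I$.*
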